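# How Many Convex Models Does B-Stationarity Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work considers proximal-type methods whose model of the improvement function is a pointwise minimum of convex functions, and determines how many such functions are needed. A single convex model can deliver Clarke criticality. We show that each additional one lowers by one the worst-case topological dimension of the set of nonstationary points at which the method can end. In $n$ variables, $n+1$ convex models therefore give directional stationarity for every locally Lipschitz problem, whereas every upper semicontinuous choice of $n$ convex majorants fails on a piecewise affine example. For definable data, the same number makes model criticality equivalent to stationarity. For general data, the number needed for this equivalence is determined within a factor $n+1$ by an intrinsic depth, and it can be infinite for a difference-of-convex problem in two variables.

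## 1 Introduction

Methods for nonsmooth and nonconvex optimization often replace the problem by a convex upper approximation. Their limit points are critical in some sense, but may still admit a direction of first-order descent. A standard remedy is to solve several convex subproblems at each iteration and keep the best outcome. Sempere, de Oliveira and Royset [14] formalize this strategy for constrained problems. Their model is the minimum of finitely many convex functions, and epigraphical nesting ensures that cluster points are *model critical*. They expect richer models to give better points, and obtain B-stationarity for a special class of difference-of-convex (DC) problems.

In the deterministic methods of this kind known to us, the number of subproblems follows the algebraic description of the data. The method of Pang, Razaviyayn and Alvarado [13] uses one for each nearly active piece of the concave part, and [14, §6] uses one for each pair of pieces. For sums over scenarios, the possibilities multiply [4]. Randomization can reduce the work per iteration, with guarantees that hold almost surely [6, 7, 13]. For smooth-minus-convex objectives, searches along a positive spanning set suffice [1].

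This work asks how many convex models are needed when they may be chosen freely. We call their number the *width* of the model, and prove the following.

- For every locally Lipschitz problem on a compact convex subset of $\mathbb R^n$, a model of width $w$ confines the nonstationary cluster points to a set of dimension at most $n-w$. This is sharp for upper semicontinuous models and every $w\le n$. The number needed is thus exactly $n+1$ (Theorems 4.1 and 4.4).
- For the structured problems in [14], the $n+1$ models can be ordinary linearizations, regardless of the number of pieces or scenarios (Theorem 5.1).
- For definable data, the same sharp dimension count holds for the nonstationary model critical points (Theorems 6.1 and 6.2).
- For general data, we characterize when a model of bounded width has only stationary critical points. For some DC problems no nested model does, even of unbounded width (Theorems 7.1 and 7.2).

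Several ideas have precedents. Convex models that are upper semicontinuous in their center appear in [11] and [3, Ch. 7]. The loss of descent near a lower-dimensional stratum is analyzed in [10]. The method in [12] counters it, for smooth objectives on certain stratified sets, with one trial point per nearby stratum, and Theorem 6.1 uses a related device. Bounding the number of branches of an algorithm by topology goes back to Smale [15].

Our results concern what models can achieve. The constructions use descent directions at Clarke critical points, and we make no claim about the cost of finding those directions. The lower bounds apply to models determined by the current point, and not to randomized or history-dependent ones.

Section 2 recalls the method and some dimension theory. Section 3 constructs the models, and Section 4 gives the matching bounds for the algorithm. Sections 5, 6 and 7 treat structured, definable and general problems. Section 8 concludes.

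**Notation:** We write $\phi^\circ(x;d)$ for the Clarke directional derivative [2] and $\mathcal T_S(x)$ for the Bouligand tangent cone. Open sets and neighborhoods are relative to the set $X$ below, unless stated otherwise. The *order* of a family of sets is the largest number of members with a common point. By $\dim$ we mean topological dimension, and a negative upper bound on it means that the set is empty.

## 2 Problem Statement and Prerequisites

Let $f,c:\mathbb R^n\to\mathbb R$ be locally Lipschitz, and let $X\subset\mathbb R^n$ be nonempty, convex and compact. We consider
$$\min_{x\in X} f(x)\quad\text{s.t.}\quad c(x)\le 0,\tag{1}$$
and denote by $L>0$ a Lipschitz constant of $f$ and $c$ on $X$.

**Improvement function.** For $\rho\ge0$, let $\tau_f(x)=f(x)+\rho[c(x)]_+$ and $H(y;x)=\max\{f(y)-\tau_f(x),c(y)\}$. Then
$$\Delta(y;x):=H(y;x)-H(x;x)=\max\{f(y)-f(x)-(1+\rho)[c(x)]_+,\ c(y)-[c(x)]_+\}\tag{2}$$
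is continuous, and $L$-Lipschitz in $y\in X$. We call $x\in X$ *stationary* if
$$\limsup_{t\downarrow0}\ \Delta(x+t(y-x);x)/t\ \ge0\qquad\forall y\in X.$$

Suppose that $f$ and $c$ are directionally differentiable, and let $X^c$ be the feasible set. A stationary point with $c(x)<0$ is B-stationary, meaning that $f'(x;d)\ge0$ for all $d\in\mathcal T_{X^c}(x)$. If $c(x)=0$, stationarity gives $f'(x;d)\ge0$ on the closure of $\{d\in\mathcal T_X(x):c'(x;d)<0\}$. It thus implies B-stationarity under the constraint qualification that this closure contains $\mathcal T_{X^c}(x)$.

**Models.** As in [14, Assumption 1], a *model* is a function $\mathcal M(y;x)=\min_{a\in A(x)}\mathcal M_a(y;x)$, with $A(x)$ finite and each $\mathcal M_a(\cdot;x)$ real-valued and convex, such that for some $\bar\mu\ge0$,
$$\mathcal M(x;x)=H(x;x),\qquad H(y;x)\le\mathcal M(y;x)+\tfrac{\bar\mu}2\|y-x\|^2\qquad\forall x,y\in X.$$
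Its *width* is $\sup_{x\in X}|A(x)|$. An index $a$ is *tight* at $x$ if $\mathcal M_a(x;x)=H(x;x)$. The point $x$ is *M-critical* if it minimizes $\mathcal M_a(\cdot;x)$ over $X$ for every tight $a$. By convexity, stationary points are M-critical. We call the model *exact* if the converse holds.

The model is *upper semicontinuous* (usc) if $\mathcal M(y;\cdot)$ is usc on $X$ for each $y\in X$. It is *nested* if, whenever $x^i\to x$ in $X$, $a$ is tight at $x$ and $y\in X$, there are $y^i\to y$ in $X$ with
$$\limsup_i\mathcal M(y^i;x^i)\le\mathcal M_a(y;x).$$
This is the epigraphical nesting hypothesis of [14, §4], required along every convergent sequence so that it does not depend on a particular run. Every usc model is nested. The model of [14, §6] is usc when its nearly active sets are defined by strict inequalities.

Some regularity in $x$ is needed for the count to be meaningful. Without it, one could reproduce the exact proximal method by adding a single cone with its apex at an exact proximal point.

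**The method.** Algorithm 1 of [14] takes $x^0\in X$, $0\le\lambda<\kappa<1$ and $\mu^0\ge\kappa$. At iteration $k$ it finds $y^k\in X$ with
$$\mathcal M(y^k;x^k)+\tfrac{\mu^k-\lambda}2\|y^k-x^k\|^2\le\mathcal M(y;x^k)+\tfrac{\mu^k}2\|y-x^k\|^2\qquad\forall y\in X.\tag{3}$$
We use zero tolerance, so it stops if $y^k=x^k$; the sequence is then extended as a constant. If $\Delta(y^k;x^k)\le-\frac{\kappa-\lambda}2\|y^k-x^k\|^2$, it takes a serious step, $x^{k+1}=y^k$ and $\mu^{k+1}=\mu^k$. Otherwise it keeps $x^k$ and increases $\mu^k$.

The next lemma is the part of the analysis in [14] that we need.

**Lemma 2.1.** *If $\bar\mu=0$ and $x^{k_i}\to\bar x$, then*
$$H(\bar x;\bar x)\le\liminf_i\mathcal M(y;x^{k_i})+\tfrac{\mu^0}2\|y-\bar x\|^2\qquad\forall y\in X.$$

*Proof.* Taking $y=x^k$ in (3) shows that every step is serious, so $\mu^k=\mu^0$. By (2), $c$ decreases by at least $\frac{\kappa-\lambda}2\|y^k-x^k\|^2$ while the iterates are infeasible. Once feasible, they stay feasible and $f$ decreases by at least that amount. Hence $y^k-x^k\to0$. Now use $H\le\mathcal M$ on the left of (3) and pass to the limit. □

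**Dimension.** We use three classical facts about subsets of Euclidean space [9, Chs. III–IV].

- **(D1)** A set has dimension at most $d$ if and only if it is a union of $d+1$ sets of dimension at most $0$.
- **(D2)** A subset of $\mathbb R^n$ with empty interior has dimension at most $n-1$.
- **(D3)** (Lebesgue) If no member of an open cover of an $m$-dimensional cube meets two opposite faces, then the cover has order at least $m+1$.

The following consequence of (D1) is also standard.

**Lemma 2.2.** *Let $Y\subset X$ have dimension at most $d$, and let $\mathcal V$ be a family of open sets covering $Y$. Then $Y$ is covered by a family of open subsets of $X$, of order at most $d+1$, each contained in a member of $\mathcal V$.*

*Proof.* By (D1) it suffices to treat $d=0$. Then $Y$ is a countable union of sets $Y_j$, open and closed in $Y$, with $Y_j\subset V_j\in\mathcal V$. Subtracting predecessors makes them disjoint. The sets $\{x\in V_j:\operatorname{dist}(x,Y_j)<\operatorname{dist}(x,Y\setminus Y_j)\}$ are open, disjoint, and cover $Y$. □

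## 3 Models and Optimality Conditions

For $x,p\in X$ and $\gamma\ge0$, define
$$e(x,p,\gamma)=\max_{0\le t\le1}\{\Delta(x+t(p-x);x)+\gamma t\}\ \ge0.$$
We say that $(p,\gamma)$ is a *target* at $x$ if $\gamma>0$ and $e(x,p,\gamma)=0$. A point is nonstationary exactly when it has a target. If $(p,\gamma)$ is a target at $x$, then so is $(x+s(p-x),s\gamma)$ for $s\in(0,1]$. So is any $(p',\gamma')$ with $p'\in X$ and $0<\gamma'\le\gamma-L\|p'-p\|$.

Let $I(x)$ be $\{f\}$, $\{f,c\}$ or $\{c\}$ according as $c(x)$ is negative, zero or positive. We call $x\in X$ *Clarke critical* if
$$\max_{\phi\in I(x)}\phi^\circ(x;y-x)\ge0\qquad\forall y\in X.$$
At feasible points, this is the Fritz John condition. Our bounds are expressed through
$$Z=\{x\in X:\ x\text{ is Clarke critical and not stationary}\}.$$

**Lemma 3.1.** *The following hold.*

*(i) Let $B\subset X$ be an open ball of $\mathbb R^n$ on which $c$ has no zero. If one pair $(p,\gamma)$ is a target at every point of $B$, then $B$ contains no Clarke critical point.*

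*(ii) $\dim Z\le n-1$.*

*Proof.* (i) On $B$ we have $I(x)=\{\phi\}$ for a fixed $\phi$, and $\Delta(y;x)=\phi(y)-\phi(x)$ for $y$ near $x$. Hence $\langle\nabla\phi(x),p-x\rangle\le-\gamma$ wherever the gradient exists. It follows that $\phi^\circ(x;p-x)\le-\gamma$ on $B$.

(ii) Targets can be perturbed, so $Z$ is covered by countably many closed sets $\{x:e(x,p,\gamma)=0\}$ with $\gamma>0$. If $Z$ contained a ball, Baire's theorem would give a ball $B\subset Z$ with a common target. By (2), $c$ cannot vanish identically on $B$, so we can shrink $B$ and contradict (i). Now apply (D2). □

Our convex models have the form
$$G(y;x,p,\gamma)=e(x,p,\gamma)+\min_{0\le t\le1}\{L\|y-x-t(p-x)\|-\gamma t\}.$$
This function is jointly continuous, and it is convex in $y$ as a partial minimum of a convex function. Lipschitz continuity gives $G(y;x,p,\gamma)\ge\Delta(y;x)$ for $y\in X$. If $e(x,p,\gamma)=0$, then
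$$G(y;x,p,\gamma)\le L\|y-x\|,\qquad G(x+t(p-x);x,p,\gamma)\le-\gamma t\quad(0\le t\le1).\tag{4}$$

**Lemma 3.2.** *There is a usc model $\mathcal M_0$ of width one, with $\bar\mu=0$, such that for every $x$ that is not Clarke critical and every $\mu>0$,*
$$\min_{y\in X}\ \mathcal M_0(y;x)+\tfrac\mu2\|y-x\|^2<H(x;x).$$

*Proof.* Let $O$ be the set of points that are not Clarke critical. For $z\in O$, choose $y_z\in X$ with $\phi^\circ(z;y_z-z)<0$ for all $\phi\in I(z)$. The function $\phi^\circ$ is usc, and $I(x)\subset I(z)$ near $z$, so $y_z$ works at all nearby points. Thus $O$ is open. Since $\phi^\circ(x;\cdot)$ is convex, a partition of unity gives a continuous $q:O\to X$ with $\phi^\circ(x;q(x)-x)<0$ for all $\phi\in I(x)$.

Every $z\in O$ has a neighborhood and a number $s\in(0,1]$ such that, for $x$ in that neighborhood,
$$\Delta(x+t(q(x)-x);x)\le-st\qquad(0\le t\le s).\tag{5}$$
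Indeed, the term of (2) associated with $\phi\in I(z)$ is at most $\phi(y)-\phi(x)$, and the mean value theorem applies to it. A term associated with $\phi\notin I(z)$ is negative at $y=x=z$.

Inequality (5) remains true when $s$ is decreased. A second partition of unity therefore gives a continuous $s:O\to(0,1]$ for which it holds. Put $p(x)=x+s(x)(q(x)-x)$ and $\gamma(x)=s(x)^2$ on $O$, and $(p(x),\gamma(x))=(x,0)$ elsewhere. Define
$$\mathcal M_0(y;x)=H(x;x)+G(y;x,p(x),\gamma(x)).$$
This is continuous in $x$ on $O$. By (4), it is at most $H(x;x)+L\|y-x\|$, with equality off $O$. Hence it is usc. The claimed strict inequality follows from (4) with $t$ small. □

A *patch* is an open set $U\subset X$ together with a continuous map $(p,\gamma):U\to X\times[0,\infty)$. Given patches $(U_j,p_j,\gamma_j)$ whose domains have order at most $w-1$, set
$$\mathcal M(y;x)=\min\Big\{\mathcal M_0(y;x),\ \min_{j:\,x\in U_j}\big[H(x;x)+G(y;x,p_j(x),\gamma_j(x))\big]\Big\}.\tag{6}$$
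This is a model of width at most $w$ with $\bar\mu=0$. It is usc because the $U_j$ are open. Its M-critical points are Clarke critical by Lemma 3.2. Moreover, by (4), a point at which some patch supplies a target is not M-critical.

## 4 Convergence Analysis

**Theorem 4.1.** *For every problem (1), every $\mu>0$ and every integer $w\ge1$, there are a usc model of width at most $w$, with $\bar\mu=0$, and a set $E\subset X$ with*
$$\dim E\le\dim Z+1-w\le n-w,$$
*such that every cluster point of every run with $\mu^0\le\mu$ is stationary or belongs to $E$. In particular, width $\dim Z+2\le n+1$ makes all cluster points stationary.*

*Proof.* By (D1), write $Z=Y\cup E$ with $\dim Y\le w-2$ and $\dim E\le\dim Z+1-w$. For $z\in Y$, choose a target $(p_z,\gamma_z)$ and shorten it until $\gamma_z>\frac\mu2\|p_z-z\|^2$. By (4), $z$ lies in the open set
$$V_z=\{x\in X:\ G(p_z;x,p_z,\gamma_z)+\tfrac\mu2\|p_z-x\|^2<0\}.$$
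Lemma 2.2 gives a cover of $Y$ of order at most $w-1$, each member of which lies in some $V_z$. Equip that member with the constant map $(p_z,\gamma_z)$, and take the model (6).

Let $\bar x$ be a cluster point. By Lemma 2.1 and upper semicontinuity,
$$H(\bar x;\bar x)\le\mathcal M(y;\bar x)+\tfrac\mu2\|y-\bar x\|^2\qquad\forall y\in X.$$
Thus $\bar x$ is Clarke critical by Lemma 3.2, and it lies in no patch. Hence it is stationary or belongs to $Z\setminus Y\subset E$. □

For instance, two convex models suffice whenever the Clarke critical set is countable.

### 4.1 Sharpness of the Bound

The lower bounds allow arbitrary convex models. For a given model, put
$$N_a(y;x)=\mathcal M_a(y;x)-H(x;x)+\tfrac{\bar\mu}2\|y-x\|^2 .$$
This is a convex majorant of $\Delta(\cdot;x)$ on $X$.

**Lemma 4.2.** *Let the model be nested, and suppose $z$ is not M-critical. There are a tight index $a$ and $q\in X\setminus\{z\}$ such that $N_a(p;z)<0$ for all $p$ in the segment $(z,q]$. For each such $p$ and each $\epsilon>0$, every $x$ close enough to $z$ admits $b\in A(x)$ and $y\in X$ with*
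$$\|y-p\|<\epsilon,\qquad N_b(y;x)<N_a(p;z)+\epsilon.$$

*Proof.* Some tight $\mathcal M_a(\cdot;z)$ has a feasible direction of negative slope at $z$. Take $q$ close to $z$ in that direction. If the second assertion failed along a sequence $x^i\to z$, the model would not be nested. □

In our examples, $c\equiv-1$ and $-1\le f\le0$ on $X$. Hence $H(x;x)=0$ and $\Delta(y;x)=f(y)-f(x)\ge f(y)$. The set $\{x\in X:f(x)<0\}$ will be a disjoint union of open sets, which we call *wells*. We say that $x$ *sees* the well $W$ if $N_a(y;x)<0$ for some $a\in A(x)$ and $y\in W$.

**Lemma 4.3.** *In this setting:*

*(i) a point $x$ sees at most $|A(x)|$ wells;*

*(ii) if the model is nested and $z$ is not M-critical, then some well has $z$ in its closure and is seen by all points near $z$.*

*Proof.* The set $\{y\in X:N_a(y;x)<0\}$ is convex and contained in $\{f<0\}$, so it meets at most one well. This proves (i). For (ii), take the well containing the segment $(z,q]$ of Lemma 4.2, and choose $\epsilon$ small. □

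Consider, for $\eta\in(0,1]$,
$$X=[-1,1]^n,\qquad f(x)=-\eta\min_i|x_i|,\qquad c\equiv-1.\tag{7}$$
This problem belongs to the classes in both §5 and §6 of [14], because
$$-\min_i|x_i|=\max_i(-|x_i|)=\max_i\sum_{j\ne i}|x_j|-\|x\|_1.$$
Its wells are $W_\sigma=\{x\in X:\sigma_ix_i>0\ \forall i\}$ for $\sigma\in\{-1,1\}^n$. No point of $(-1,1)^n$ is stationary, since all coordinates can be moved away from zero.

**Theorem 4.4.** *For every usc model of width at most $w\le n$ for (7), there is a set $E$ of nonstationary points with $\dim E\ge n-w$ such that the method stops at once from every $x^0\in E$, provided $\mu^0>\bar\mu+4\eta+\lambda$.*

For majorizing models, $\bar\mu=0$, any admissible parameters meet this condition when $\eta$ is small.

*Proof.* Let $\nu=\bar\mu+4\eta$ and $Q=[-\frac12,\frac12]^n$. The sets
$$U_\sigma=\{x\in Q:\ \mathcal M(y;x)+\tfrac\nu2\|y-x\|^2<0\text{ for some }y\in W_\sigma\}$$
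are open in $Q$. Points of $U_\sigma$ see $W_\sigma$, so this family has order at most $w$.

For $x$ and $y$ as in the definition of $U_\sigma$,
$$2\eta\|y-x\|^2<f(x)-f(y)\le\eta\|y-x\|.$$
Hence $\|y-x\|<\frac12$ and $\sigma_ix_i>-\frac12$ for all $i$. No $U_\sigma$ therefore meets two opposite faces of $Q$.

Let $E=Q\setminus\bigcup_\sigma U_\sigma$. If $\dim E\le n-w-1$, Lemma 2.2 covers $E$ by open sets of diameter less than one, with order at most $n-w$. Together with the $U_\sigma$, they cover $Q$ with order at most $n$, contradicting (D3).

Finally, let $x^0\in E$. The function $\mathcal M(\cdot;x^0)+\frac\nu2\|\cdot-x^0\|^2$ majorizes $f$, so it is nonnegative outside the wells. By the definition of $E$, it is nonnegative on all of $X$. Inequality (3) with $y=x^0$ then gives $(\mu^0-\lambda-\nu)\|y^0-x^0\|^2\le0$, so $y^0=x^0$. □

## 5 Optimization Problems with Concave Components

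We now show that structured problems need no special convex models. Suppose
$$f(x)=F(x,g(x)),\qquad c(x)=C(x,g(x)),\tag{8}$$
where $g:\mathbb R^n\to\mathbb R^m$ has concave components, and $F,C:\mathbb R^n\times\mathbb R^m\to\mathbb R$ are convex and nondecreasing in the last $m$ variables. This covers the classes in [14, §§5–7]. A weakly concave component is made concave by transferring a quadratic term to the convex part.

For $z\in X$ and supergradients $\xi=(\xi_i)_i$ of the $g_i$ at $z$, let $\ell(y)=(g_i(z)+\langle\xi_i,y-z\rangle)_i$. The corresponding *linearization* is
$$\mathcal M_{z,\xi}(y;x)=\max\{F(y,\ell(y))-\tau_f(x),\ C(y,\ell(y))\}\ \ge H(y;x).$$
It is convex in $y$, continuous in all arguments, and tight when $x=z$.

**Theorem 5.1.** *Assume (8), let $\mu>0$, and let $\xi(x)$ be any selection of supergradients. One can add to $\mathcal M_{x,\xi(x)}(\cdot;x)$ at most $n$ linearizations at each $x$, each held fixed on an open set of centers, so that all cluster points of all runs with $\mu^0\le\mu$ are stationary.*

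*Proof.* Let $z$ be nonstationary, with a target $(q,\gamma)$, and put $d=q-z$. Choose supergradients with $\langle\xi_i,d\rangle=g_i'(z;d)$. Then $\mathcal M_{z,\xi}(z+td;z)=H(z+td;z)+o(t)$. For small $t>0$, the point $p=z+td$ thus satisfies
$$\mathcal M_{z,\xi}(p;x)+\tfrac\mu2\|p-x\|^2<H(x;x)\tag{9}$$
at $x=z$, and hence on an open neighborhood $V_z$ of $z$.

Let $Y$ consist of the nonstationary points at which some $g_i$ is not differentiable. It has measure zero, so $\dim Y\le n-1$. By Lemma 2.2, cover $Y$ with order at most $n$ by open sets, each inside some $V_z$. On each of them, add the corresponding $\mathcal M_{z,\xi}$.

Let $x^{k_i}\to\bar x$. Lemma 2.1 and (9) exclude $\bar x\in Y$. If $\bar x\notin Y$ were nonstationary, its supergradient tuple would be unique, and $\xi(x^{k_i})$ would converge to it. Then (9) with $z=x=\bar x$ would again contradict Lemma 2.1. □

The bound does not involve $m$, and the $g_i$ need not be finite minima of smooth functions. For the cantilever problem of [14], with three variables and $10^5$ scenarios, it gives four convex models once the auxiliary variable is confined to an interval.

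**Remark 5.2.** The number $n$ cannot be lowered. In (7), take $g_i(x)=-\eta|x_i|$ and $F(x,v)=\max_iv_i$, with the supergradient $0$ at $x_i=0$. The current linearization is then nonnegative whenever $f(x)=0$. Suppose at most $n-1$ linearizations are added at each point, and form the sets $U_\sigma$ in the proof of Theorem 4.4 from these alone. Together with the sets $W_\sigma\cap Q$, they have order at most $n$, so by (D3) they miss a point of $Q$. The method stops there if $\mu^0>4\eta+\lambda$.

## 6 Definable Setting

The models above depend on $\mu$, and they may leave a nonstationary point through an index that is not tight. We now ask for more: M-criticality itself should imply stationarity. For a usc model with $\bar\mu=0$, Lemma 2.1 then gives stationary cluster points for every $\mu^0$.

Here *definable* refers to an o-minimal structure on the real field. This includes semialgebraic data and the sigmoid approximations in [14].

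**Theorem 6.1.** *If $f$, $c$ and $X$ are definable, then for each $w\ge1$ there is a usc model of width at most $w$, with $\bar\mu=0$, whose nonstationary M-critical points form a set of dimension at most $\dim Z+1-w\le n-w$. In particular, there is an exact usc model of width at most $\dim Z+2\le n+1$.*

*Proof.* The set $Z$ is definable. By definable choice [5, Ch. 6], there is a definable selection $(p(z),\gamma(z))$ of targets on $Z$. By cell decomposition and stratification [5, Chs. 3–4], $X$ has a finite partition into cells with two properties:

- $Z$ is a union of cells, on each of which the selection is continuous;
- for each cell $S$, the set $\overline S\setminus S$ is a union of cells of smaller dimension.

For each cell $S$, define the open set
$$U_S=\{x\in X:\ \operatorname{dist}(x,S)<\operatorname{dist}(x,S')\text{ for all cells }S'\ne S\text{ with }\dim S'\le\dim S\}.$$
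The second property shows that $S\subset U_S$ and that $S$ is closed in $U_S$. Distinct cells of equal dimension have disjoint sets $U_S$.

For each cell $S\subset Z$ with $\dim S>\dim Z+1-w$, extend $(p,\gamma)$ continuously from $S$ to $U_S$. This is possible by Tietze's theorem, followed by projection onto $X\times[0,\infty)$. At most $w-1$ dimensions occur, so these patches have order at most $w-1$. Each supplies a target at every point of its cell. The nonstationary M-critical points of (6) therefore lie in the remaining cells of $Z$. □

The matching lower bound needs only nesting.

**Theorem 6.2.** *For every nested model of width at most $w\le n$ for (7), the nonstationary M-critical points form a set of dimension at least $n-w$.*

*Proof.* Suppose not. For $\tau\in\{-1,0,1\}^n$, let $Q_\tau=\{x\in(-1,1)^n:\operatorname{sign}x=\tau\}$. If $\tau$ has at most $w$ zeros, every nonempty relatively open subset of $Q_\tau$ has dimension at least $n-w$. The points that are not M-critical are therefore dense in $Q_\tau$.

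Choose such a point $z^0$ with exactly $w$ zero coordinates. Lemma 4.3(ii) gives a well $W_{\sigma^0}$ seen throughout an open neighborhood $V_0$ of $z^0$. The vector $\sigma^0$ agrees with $\operatorname{sign}z^0$ on the nonzero coordinates.

Pick a zero coordinate $i$ of $z^0$ and assign it the sign $-\sigma_i^0$. The resulting set $Q_\tau$ meets $V_0$, so we can choose $z^1\in Q_\tau\cap V_0$ that is not M-critical. Repeating this step gives $z^0,\dots,z^w$, neighborhoods $V_0\supset\dots\supset V_w$, and sign vectors $\sigma^0,\dots,\sigma^w$.

Each sign vector differs from all later ones in the coordinate picked at its step. Thus $z^w$ sees $w+1$ wells, contradicting Lemma 4.3(i). □

## 7 General Lipschitz Setting

Let $w^*$ be the least width of a nested exact model, with $w^*=\infty$ if none has finite width. We compare it with a quantity defined without reference to models.

Set $D_0=X$. Let $D_{i+1}$ consist of the nonstationary points $z\in D_i$ for which no single pair $(p,\gamma)$ is a target at all points of $D_i$ near $z$. The *depth* $r$ of problem (1) is the least $i$ with $D_i=\emptyset$, or $\infty$ if there is none.

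**Theorem 7.1.** *Every problem (1) satisfies*
$$r\le w^*\le1+nr.$$
*In particular, a nested exact model of finite width exists if and only if the depth is finite.*

*Proof.* **Upper bound.** Let $r<\infty$. The sets $Z_i=(Z\cap D_i)\setminus D_{i+1}$, $0\le i<r$, partition $Z$. Each $z\in Z_i$ has an open neighborhood $V_z$ and a pair that is a target throughout $D_i\cap V_z$. By Lemmas 3.1 and 2.2, $Z_i$ is covered by constant patches, of order at most $n$, that supply a target at each of its points. With all these patches, the model (6) is exact and has width at most $1+nr$.

**Lower bound.** Take a nested exact model, and suppose $D_m\ne\emptyset$. We find a point with $m+1$ distinct indices. Define
$$\hat N_a(v;x)=\min_{y\in X}\{N_a(y;x)+L\|v-y\|\}.$$
This is convex in $v$, and $\Delta\le\hat N_a\le N_a$ on $X\times X$.

Start with $z_m\in D_m$ and $V_m=X$. Suppose that $z_i\in D_i$ and an open neighborhood $V_i$ of $z_i$ are given, with $i\ge1$. By exactness, $z_i$ is not M-critical. Lemma 4.2 gives $p_i\in V_i$, $\gamma_i>0$ and an open neighborhood $V_i'\subset V_i$ of $z_i$ such that each $x\in V_i'$ has an index $a_i(x)$ with
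$$\hat N_{a_i(x)}(p_i;x)\le-\gamma_i.\tag{10}$$

By the definition of $D_i$, the pair $(p_i,\gamma_i)$ fails to be a target at some $z_{i-1}\in D_{i-1}\cap V_i'$. By continuity, there are $t\in(0,1]$ and an open neighborhood $V_{i-1}\subset V_i'$ of $z_{i-1}$ with
$$\Delta(v+t(p_i-v);x)>-\gamma_it\qquad\forall v,x\in V_{i-1}.$$
By convexity and (10), the left side is at most $(1-t)\hat N_{a_i(x)}(v;x)-\gamma_it$. Hence
$$\hat N_{a_i(x)}(v;x)>0\qquad\forall v,x\in V_{i-1}.\tag{11}$$

At the end, put $x=p_0=z_0$ and let $a_0(x)$ be a tight index. For $j<i$ we have $p_j\in V_j\subset V_{i-1}$. Thus tightness, (10) and (11) give
$$\hat N_{a_j(x)}(p_j;x)\le0<\hat N_{a_i(x)}(p_j;x).$$
The indices $a_0(x),\dots,a_m(x)$ are therefore distinct. □

For definable data, Theorem 6.1 replaces the product $nr$ by $n$. In general the product is needed, even for the DC problems of [14, §5].

**Theorem 7.2.** *Let $n\ge2$. Among problems with $X$ a ball, $f$ DC and $c\equiv-1$:*

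*(i) for each integer $m\ge1$, there is one with $r\le m+1$ and $w^*\ge(n-1)m$;*

*(ii) there is one with no nested exact model, even if $|A(x)|$ is allowed to be unbounded in $x$.*

*Proof.* **Construction.** Write $x=(s,u)\in\mathbb R^{n-2}\times\mathbb R^2$. Cover $[0,1]^{n-2}$ by finitely many open balls $B_j$ of radius $\frac14$; for $n=2$ these sets are a single point. Choose disjoint open arcs of the half-circle $\{\|u\|=1,\ u_1<0\}$, one for each $j$. Take smooth nonnegative functions $\chi_j$, $\beta_j$ and $\zeta$ that are positive exactly on $B_j$, on the $j$th arc, and on the open unit disk, respectively. Set
$$b_j(s,u)=\chi_j(s)\,\zeta(u)\,\|u\|\,\beta_j(u/\|u\|),\qquad b_j(s,0)=0,\qquad b=\sum_jb_j.$$

The function $\|u\|\beta_j(u/\|u\|)$ becomes convex after adding a large multiple of $\|u\|$. Products of DC functions are DC [8], so $b$ is DC. The sets $W_j=\{b_j>0\}$ are open, disjoint, and contained in $\{u_1<0\}$. Put $K=[0,1]^{n-2}\times\{0\}$ and $K'=(\bigcup_jB_j)\times\{0\}$.

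Let $X$ be a closed ball with the support of $b$ in its interior. Choose disjoint closed balls $X_1,X_2,\ldots\subset\operatorname{int}X\cap\{u_1>0\}$ whose radii tend to zero and whose centers have $K$ as their set of cluster points. Let $T_i$ be the homothety with positive ratio that maps $X$ onto $X_i$. A composition $T$ of $l-1$ of these maps has *generation* $l$. Define
$$f=-\sum_T\epsilon_T\,b\circ T^{-1},$$
summing over generations at most $m$ for (i), and over all generations for (ii).

Take the $\epsilon_T>0$ so small that $f\ge-1$ and the series of convex components converge uniformly on bounded sets. Then $f$ is DC, and its wells are the disjoint sets $T(W_j)$. Every point of $T(K)$ is nonstationary. The only wells that can have such a point in their closure are the $T(W_j)$ with the same $T$.

**Width.** Take a nested exact model. Let $U_j$ consist of those $s\in[0,1]^{n-2}$ such that $\operatorname{dist}(s,B_j)<\frac18$ and all points near $(s,0)$ see $W_j$. These sets are relatively open and have diameter less than one. They cover the cube by Lemma 4.3(ii).

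By (D3), some point of $K$ has a neighborhood all of whose points see $n-1$ of the wells $W_j$. That neighborhood contains a ball $X_i$. Repeat the argument on $T_i(K)$, and so on. After $m$ generations, some point sees $(n-1)m$ wells, which proves the bound on $w^*$. With infinitely many generations, the nested closed balls have a common point that sees infinitely many wells. This contradicts Lemma 4.3(i) and proves (ii).

**Depth in (i).** We show by induction that, for $i\ge1$, $D_i$ lies in the union of the sets $T(K')$ of generations at most $m+1-i$.

Let $x$ be nonstationary. If $f(x)<0$, then $f$ is smooth near $x$, so one target works on a neighborhood and $x\notin D_1$. If $f(x)=0$, a descent segment from $x$ lies, apart from $x$, in one well $T(W_j)$. At a zero of $b_j$ outside $B_j\times\{0\}$, all directional derivatives of $b_j$ vanish. Hence $x\in T(K')$, which settles $i=1$.

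Now let $T$ have generation $m+1-i$. By the induction hypothesis, the points of $D_i$ in the interior of $T(X)$ belong to $T(K')$. Take $s\in B_j$ and $v$ in the $j$th arc. For small $\gamma>0$, the pair $(T(s,v/2),\gamma)$ is a target at all points of $T(K')$ near $T(s,0)$. Thus $D_{i+1}$ misses $T(K')$. This completes the induction and gives $D_{m+1}=\emptyset$. □

## 8 Conclusions

For upper semicontinuous models, each additional convex function removes one dimension of nonstationary limit points in the worst case, and $n+1$ functions are necessary and sufficient to remove them all. This number is independent of how many pieces or scenarios describe the problem. Making model criticality itself equivalent to stationarity costs the same for definable data, but can be impossible for general DC data. It remains open for which problem classes such small models can be built efficiently from oracle information.
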